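\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\numberwithin{equation}{section}

\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\veps}{\varepsilon}
\newcommand{\norm}[1]{\Vert #1 \Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}

\title{Implementing Every Concentrated Differentially Private Algorithm Using Gaussian Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Differentially private (DP) algorithms are often assembled from Gaussian mechanisms, and numerical accountants give tight guarantees for such compositions. In this paper we ask which private algorithms can be assembled in this way. We show that under zero-concentrated DP (zCDP) all of them can. Every $\rho$-zCDP algorithm on at most $n$ records, with $\rho\le1$, is up to any fixed total variation error an adaptive composition of one dimensional Gaussian mechanisms of total cost $O(\rho\log n+(\rho\log n)^{2/3})$. The bound depends neither on the data universe nor on the output space. It holds even for algorithms that are defined only on an arbitrary subset of the datasets, and so it also gives an extension theorem for zCDP. We prove lower bounds for both terms. The term $\rho\log n$ is necessary, even with multidimensional queries and subsampling. For algorithms defined on a subset, the exponent $2/3$ is optimal among all implementations, Gaussian or not. In particular, Gaussian compositions of unit cost implement all $\rho$-zCDP algorithms precisely up to $\rho=\Theta(1/\log n)$.
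\end{abstract}

\section{Introduction}

Differential privacy (DP)~\cite{dwork2006} is the standard by which privacy in machine learning is now measured. The definition does not restrict how an algorithm works. Still, many algorithms in use have the same form: they evaluate a sequence of low-sensitivity functions of the data, add Gaussian noise to each, and post-process the results. DP stochastic gradient descent~\cite{abadi2016} is the leading example.

One reason is that the privacy of such algorithms can be computed. Composition theorems~\cite{dwork2010,kairouz2017}, concentrated DP~\cite{dwork2016,bun2016} and the moments accountant~\cite{abadi2016} gave increasingly sharp bounds. Koskela, J\"alk\"o and Honkela~\cite{koskela2020} obtained tight values by convolving privacy loss distributions~\cite{sommer2019} with the fast Fourier transform, and their method was developed further in~\cite{gopi2021,zhu2022}. These works tell how private a given composition is. They leave open the converse question, which determines the scope of the whole approach: which private algorithms can be written as a composition that the accountant certifies?

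For a single pair of datasets, the outputs of a Gaussian DP algorithm are a post-processing of two Gaussians~\cite{dong2022}. This post-processing depends on the pair, so it is not an implementation. Implementations have been studied for one task. Steinke~\cite{steinke2025} asked whether Gaussian queries can match the accuracy of the exponential mechanism for selection, and Leeman and Manurangsi~\cite{leeman2025} achieved this up to lower order factors for finitely many candidates. Their queries, like ours, are general low-sensitivity functions. Noisy sums alone are much weaker~\cite{asi2026}.

We answer the question for the whole class of zero-concentrated DP (zCDP) algorithms. Every $\rho$-zCDP algorithm on at most $n$ records can be reproduced, up to a fixed total variation error, by one dimensional Gaussian mechanisms of total cost $O(\rho\log n+(\rho\log n)^{2/3})$. The data universe may be infinite and the output space continuous. The error affects only the output distribution: the privacy guarantee of the composition holds without exception. The algorithm need only be given on a subset of the datasets, so we also obtain a counterpart for zCDP of the extension theorem for pure DP due to Borgs, Chayes, Smith and Zadik~\cite{borgs2018}.

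We then show that neither term is an artefact of the proof. The factor $\log n$ is lost by any accountant for the subsampled Gaussian mechanism with batches of size at least $\sqrt n$, however the algorithm is rewritten. The exponent $2/3$ is optimal for the extension theorem, whereas pure DP extends at the loss of a factor two.

\section{Differential privacy}

Let $\mathcal X$ be a countable set of records. A dataset is a finite subset of $\mathcal X$. Mechanisms take values in a standard Borel space, and logarithms are natural.

\begin{defn}
The distance between datasets $X$ and $Y$ is $d(X,Y)=|X\triangle Y|$. They are neighbours if $d(X,Y)=1$.
\end{defn}

Multisets are covered by numbering the copies of each record. The substitute relation is covered by encoding $(x_1,\ldots,x_n)$ as $\{(i,x_i):i\le n\}$, which doubles all distances.

\begin{defn}\label{def:zcdp}
Let $\cH$ be a nonempty set of datasets. A mechanism $\cM$ defined on $\cH$ is $\rho$-zCDP on $\cH$ if
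$$
D_\alpha\big(\cM(X)\,\Vert\,\cM(Y)\big)\le\alpha\rho\,d(X,Y)^2\qquad\text{for all }X,Y\in\cH\text{ and }\alpha>1,
$$
where $D_\alpha$ is the R\'enyi divergence.
\end{defn}

If $\cH$ consists of all datasets, or of all datasets with at most $n$ records, this is the usual notion of $\rho$-zCDP, by group privacy~\cite{bun2016}. Every $\mu$-Gaussian DP ($\mu$-GDP) mechanism~\cite{dong2022} is $\mu^2/2$-zCDP.

A \emph{query} is a function $f$ from all datasets to a Euclidean space such that $\norm{f(X)-f(Y)}\le d(X,Y)$.

\begin{defn}\label{def:comp}
A Gaussian composition $\cA$ has fixed parameters $q_t\in(0,1]$ and $\sigma_t>0$, $1\le t\le k$. It first draws a seed that is independent of the data. In step $t$ it chooses a query $f_t$ as a function of the seed and the earlier answers, and receives the answer
$$
f_t(B_t)+\cN(0,\sigma_t^2I),
$$
where $B_t$ contains each record of the input independently with probability $q_t$. The output is a function of the seed and the answers. The cost of $\cA$ is
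$$
K=\sum\nolimits_{t=1}^k\frac{q_t^2}{2\sigma_t^2}.
$$
We call $\cA$ plain if all queries are real valued and all $q_t=1$.
\end{defn}

We say that a mechanism $\cA$ \emph{implements $\cM$ on $\cH$ with error $\beta$} if the total variation distance between $\cA(X)$ and $\cM(X)$ is at most $\beta$ for every $X\in\cH$.

\section{Privacy loss distribution}\label{sec:pld}

Let $\cM$ be $\rho$-zCDP on $\cH$ and fix $X_0\in\cH$. The output distributions are mutually absolutely continuous. Hence $\cM(X)$ has a density $w_X$ with respect to $\cM(X_0)$ that is positive and finite everywhere, and we take $w_{X_0}=1$.

\begin{defn}
The privacy loss function is $\cL_{X/Y}=\log(w_X/w_Y)$. The privacy loss distribution (PLD) is the law of $\cL_{X/Y}(y)$ for $y\sim\cM(X)$.
\end{defn}

The privacy of $\cM$ enters our construction only through the following standard tail bound~\cite{bun2016}.

\begin{lem}\label{lem:tail}
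Let $X,Y\in\cH$ and $r>0$. If $d(X,Y)\le r$ and $s\ge2\rho r^2$, then
$$
\PP_{y\sim\cM(X)}\big[\cL_{X/Y}(y)>s\big]\le\exp\Big(-\frac{s^2}{16\rho r^2}\Big).
$$
\end{lem}

The cost in Definition~\ref{def:comp} is related to the accountant as follows. For step $t$ the accountant of~\cite{koskela2020} uses the PLD of $q_t\cN(1,\sigma_t^2)+(1-q_t)\cN(0,\sigma_t^2)$ over $\cN(0,\sigma_t^2)$, and it convolves these PLDs. If all $q_t=1$, the convolution is $\cN(K,2K)$. The composition is then $\sqrt{2K}$-GDP and $K$-zCDP, even if the seed and all answers are published~\cite{dong2022}. In general the mean of the $t$th PLD is a Kullback--Leibler (KL) divergence, which is at least $q_t^2/(2\sigma_t^2)$ by the variational formula with test function $x\mapsto q_tx/\sigma_t^2$. A lower bound for $K$ is therefore a lower bound for the mean of the PLD that the accountant computes.

We can now state the main result.

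\begin{thm}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $n\ge2$, $0<\rho\le1$ and $0<\beta\le\frac12$. Let $\cH$ be any set of datasets with at most $n$ records each, and let $\cM$ be $\rho$-zCDP on $\cH$. Then a plain Gaussian composition of cost
$$
K\le C\log(1/\beta)\Big(\rho\log(n/\beta)+(\rho\log n)^{2/3}\Big)
$$
implements $\cM$ on $\cH$ with error $\beta$. It makes at most $C\log(1/\beta)\big(\rho n^2+\log(1/\beta)\big)$ queries.
\end{thm}

A Gaussian composition is defined and private on all datasets. This gives an extension theorem.

\begin{cor}\label{cor:ext}
Under the assumptions of Theorem~\ref{thm:main}, and with $K$ bounded as there, some mechanism that is $K$-zCDP on all datasets implements $\cM$ on $\cH$ with error $\beta$.
\end{cor}

For example, suppose that $\norm{f(X)-f(Y)}\le d(X,Y)$ is known only for $X,Y\in\cH$. For a suitable $\sigma=O(\sqrt{\log n})$, the mechanism $f(X)+\cN(0,\sigma^2I)$ can then be reproduced on $\cH$ with error $0.01$ by a mechanism that is $1$-zCDP everywhere. The dimension of $f$ plays no role.

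Sections~\ref{sec:poisson}--\ref{sec:error} prove Theorem~\ref{thm:main}, with the proofs of the lemmas given in Appendix~\ref{app:upper}.

\section{The Poisson representation}\label{sec:poisson}

We couple all the distributions $\cM(X)$ by the Poisson functional representation of Li and El Gamal~\cite{li2018}. A randomised variant of it was used in~\cite{liu2024} to compress local mechanisms.

Let $u_1<u_2<\ldots$ be a Poisson process of unit rate, and let $y_1,y_2,\ldots$ be independent samples from $\cM(X_0)$. We call $i$ a \emph{candidate}, $y_i$ its \emph{mark}, and
$$
T_i(X)=u_i/w_X(y_i),\qquad X\in\cH,
$$
its \emph{time}. By the mapping theorem~\cite{kingman1993}, for each fixed $X$,
\begin{equation}\label{eq:poisson}
\{(y_i,T_i(X))\}_{i\ge1}\text{ is a Poisson process with intensity }\cM(X)\otimes\mathrm{Leb}.
\end{equation}
Thus the times form a Poisson process of unit rate. When the candidates are sorted by time, their marks are independent samples from $\cM(X)$, independent of the times. A change of dataset shifts the times by the privacy loss:
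\begin{equation}\label{eq:shift}
\log T_i(Y)-\log T_i(X)=\cL_{X/Y}(y_i).
\end{equation}

\section{Description of the method}\label{sec:method}

The candidates are part of the seed. We give each of them a random binary label and use Gaussian queries to read the label of the earliest one, in blocks of doubling length. Once $t$ bits are known, the next candidate with the same prefix arrives at a time of order $2^t$. Later bits are therefore protected by a large gap and are cheap to read. Searching a tree with queries of minima is due to Steinke~\cite{steinke2025}, and creating a gap by random thinning is due to Leeman and Manurangsi~\cite{leeman2025}.

The obstacle under zCDP is that $\log T_i$ has no bounded sensitivity. The shift~\eqref{eq:shift} is small with high probability for each pair of neighbours. However, a dataset may have infinitely many neighbours, and almost surely some of them may give a large shift. We avoid a union bound over neighbours by routing every comparison through a subset of the input.

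\subsection{Truncation of the scores}

The method runs $R=\lceil40\log(2/\beta)\rceil$ independent rounds. Let $\gamma=\beta/(6R)$ and $g_j=2^j$, and let $J$ be the smallest integer such that
\begin{equation}\label{eq:J}
g_J\ge\max\{128\rho n^2,\ \log(128/\gamma)\}.
\end{equation}
For $0\le j\le J$ and $X\in\cH$ define the truncated scores
$$
h_{ij}(X)=\min\big\{g_j,\max\{0,\log T_i(X)\}\big\}
$$
and the slopes
\begin{equation}\label{eq:L}
L_j=\max\Big\{\big(128\rho\,(2g_j+\log(4/\gamma))\big)^{1/2},\ \big(128\rho\,g_j\log n\big)^{1/3}\Big\}.
\end{equation}

\subsection{Extension of the scores to all datasets}

For every dataset $Z$ fix, independently of the seed, a nearest element $Z^*$ of $\cH$. If $Z\subseteq X\in\cH$, then $d(Z,Z^*)\le|X\setminus Z|$, and so
\begin{equation}\label{eq:hub}
d(X,Z^*)\le2|X\setminus Z|.
\end{equation}

\begin{defn}
Given the candidates, a dataset $X\in\cH$ is regular if
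$$
|h_{ij}(X)-h_{ij}(Z^*)|\le L_j|X\setminus Z|\qquad\text{for all }i\ge1,\ 0\le j\le J\text{ and }Z\subseteq X.
$$
\end{defn}

If $X$ and $Y$ are both regular, the choice $Z=X\cap Y$ gives
\begin{equation}\label{eq:lip}
|h_{ij}(X)-h_{ij}(Y)|\le L_j\big(|X\setminus Y|+|Y\setminus X|\big)=L_j\,d(X,Y).
\end{equation}
The scores are thus Lipschitz on the entire set of regular datasets, although the regularity of one dataset involves only finitely many others. Following McShane~\cite{mcshane1934}, define for every dataset $X$
$$
\bar h_{ij}(X)=\min\Big\{g_j,\ \inf_{Y\text{ regular}}\big(h_{ij}(Y)+L_j\,d(X,Y)\big)\Big\}.
$$
This function is $L_j$-Lipschitz for every value of the seed. By~\eqref{eq:lip} it equals $h_{ij}$ on regular datasets. For a set $A$ of candidates let
$$
F_{j,A}(X)=\inf\nolimits_{i\in A}\bar h_{ij}(X),
$$
with $F_{j,\emptyset}=g_j$. Then $F_{j,A}/L_j$ is a query, and releasing $F_{j,A}(X)+\cN(0,s^2)$ costs $L_j^2/(2s^2)$. All the infima are over countable sets, so these functions depend measurably on the seed.

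Lipschitz extensions were introduced to DP in~\cite{blocki2013,kasi2013}. Comparing two datasets through their intersection is the idea behind down sensitivity~\cite{chen2013,raskhodnikova2016}. Here we apply it to the random privacy loss of an arbitrary mechanism.

\subsection{Reading the label}

Each candidate receives an independent uniformly random label. A label consists of binary blocks $0,\ldots,J-1$, where block $j$ has $8g_j$ bits. The first $j$ blocks have $8(g_j-1)$ bits in total.

For each $j<J$ fix a code $c_j:\{0,1\}^{8g_j}\to\{0,1\}^{64g_j}$ with minimum distance at least $16g_j$. It can be chosen greedily, since by Hoeffding's inequality a Hamming ball of radius $16g_j$ contains at most a fraction $\ee^{-8g_j}$ of all words. One round is described in Algorithm~\ref{alg:round}. The composition returns the output of the first round that accepts, or a fixed value if none does.

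\begin{algorithm}[ht]
\caption{One round on input $X$}\label{alg:round}
\begin{enumerate}
\item Draw the candidates and their labels. Let $p$ be the empty string.
\item For $j=0,\ldots,J-1$:
\begin{enumerate}
\item For $m=1,\ldots,64g_j$, let $A_m$ be the set of candidates whose label begins with $p$ and continues with a block $z$ satisfying $c_j(z)_m=0$. Obtain
$$a_m=F_{j,A_m}(X)+\cN(0,g_j^2/4).$$
\item Append to $p$ the block $z$ that minimises $\norm{a-g_jc_j(z)}$.
\end{enumerate}
\item Let $A$ be the set of candidates with label $p$. Obtain $F_{J,A}(X)+\cN(0,g_J/8)$.
\item If this answer is at most $g_J/2$, accept and output $y_i$ for the smallest index $i\in A$. Otherwise reject.
\end{enumerate}
\end{algorithm}

The set $A$ is almost surely nonempty. Note that the last step uses only the seed and the answers.

\section{Error estimates}\label{sec:error}

Fix $X\in\cH$. We compare Algorithm~\ref{alg:round} with an \emph{ideal round} that has the same seed and the same noise. The ideal round uses $h_{ij}(X)$ in place of $\bar h_{ij}(X)$. On acceptance it outputs the mark of the candidate in $A$ with the smallest time $T_i(X)$. There are three sources of error:
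\begin{enumerate}
\item The input may fail to be regular.
\item The candidate of smallest index in $A$ may differ from the one of smallest time.
\item All rounds may reject.
\end{enumerate}

\subsection{Regularity}

\begin{lem}\label{lem:regular}
Every $X\in\cH$ is regular with probability at least $1-\gamma$.
\end{lem}

This lemma is the source of the exponent $2/3$. At most $n^r$ subsets of $X$ lie at distance $r$ from it, so by Lemma~\ref{lem:tail} the largest shift among them is of order $r\sqrt{\rho r\log n}$. This stays below one up to $r\approx(\rho\log n)^{-1/3}$. A bit that is stable up to distance $r$ can be read at cost $O(r^{-2})$.

\subsection{Distribution of the output}

\begin{lem}\label{lem:ideal}
The ideal round accepts with probability at least $1/40$. Conditionally on acceptance, its output has the distribution $\cM(X)$.
\end{lem}

\begin{lem}\label{lem:couple}
With probability at least $1-3\gamma$, Algorithm~\ref{alg:round} and the ideal round make the same decision and give the same output.
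\end{lem}

\subsection{Total error and cost}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:ideal}, the output obtained from $R$ ideal rounds is within total variation distance $(39/40)^R\le\beta/2$ of $\cM(X)$. By Lemma~\ref{lem:couple}, the real output differs from it with probability at most $3\gamma R=\beta/2$.

Block $j$ costs $64g_j\cdot2L_j^2/g_j^2=128L_j^2/g_j$, and the final test costs $4L_J^2/g_J$. By~\eqref{eq:L},
$$
\sum_{j=0}^J\frac{L_j^2}{g_j}\le256\rho\big(J+1+\log(4/\gamma)\big)+(128\rho\log n)^{2/3}\sum_{j\ge0}2^{-j/3}.
$$
We have $\log(1/\gamma)=O(\log(1/\beta))$, and~\eqref{eq:J} gives $J=O(\log(n/\beta))$. Multiplying by $128R$ gives the bound for the cost. Each round makes at most $64g_J=O(\rho n^2+\log(1/\beta))$ queries.
\end{proof}

\section{Lower bounds}\label{sec:lower}

\subsection{The factor $\log n$ and the subsampled Gaussian mechanism}

The first lower bound holds for a mechanism that is private on all datasets. It allows queries of any dimension, and it allows subsampling.

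\begin{thm}\label{thm:log}
There are absolute constants $c>0$ and $n_0$ such that for all $n\ge n_0$ and $1/n\le\rho\le1$ there is a $\sqrt{2\rho}$-GDP mechanism $\cM$ with the following property. If a Gaussian composition with all $q_t\ge n^{-1/2}$ implements $\cM$ with error $1/2$ on the datasets of size at most $n$, then its cost is at least $c\rho\log n$.
\end{thm}

The mechanism follows a chain of $\Theta(\log n)$ pointers of geometrically growing length, each held by a separate group of records. Every record pays for one pointer only. We show in Appendix~\ref{app:log} that a composition must find the pointers one after another and pay for each of them. The proof adapts the pointer chasing argument of communication complexity~\cite{nisan1993}, with equal portions of the cost in the role of rounds.

Together, Theorems~\ref{thm:main} and~\ref{thm:log} determine what a constant budget can express.

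\begin{cor}
Let $\rho^*(n)$ be the supremum of those $\rho$ for which every $\rho$-zCDP mechanism on the datasets of size at most $n$ is implemented with error $0.01$ by a plain Gaussian composition of cost at most $1$. Then $\rho^*(n)=\Theta(1/\log n)$ as $n\to\infty$.
\end{cor}

\subsection{The exponent $2/3$}

The second lower bound applies to every implementation, whether or not it is a composition.

\begin{thm}\label{thm:twothirds}
There are absolute constants $c,C>0$ such that the following holds for all $0<\rho\le c$. There is a set $\cH$ of datasets with at most $C/\sqrt\rho$ records each, and a mechanism $\cM$ that is $\rho$-zCDP on $\cH$, such that every mechanism $\cA$ on all datasets that implements $\cM$ on $\cH$ with error $1/10$ satisfies
$$
\mathrm{KL}\big(\cA(X)\,\Vert\,\cA(Y)\big)\ge c\rho^{2/3}
$$
for some neighbours $X$ and $Y$. In particular, $\cA$ is not $K$-zCDP for any $K<c\rho^{2/3}$.
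\end{thm}

Thus the exponent $2/3$ cannot be improved in Theorem~\ref{thm:main} or in Corollary~\ref{cor:ext}, even at the expense of further powers of $\log n$. The proof is given in Appendix~\ref{app:twothirds}. It encodes a net of the sphere by random hyperplanes, as in~\cite{plan2014}, and applies a fingerprinting identity in the style of~\cite{dwork2015}. The underlying geometric fact, that Lipschitz maps from subsets of $\ell_1$ to $\ell_2$ do not extend with bounded loss, is known from~\cite{jl1984,makarychev2010}.

\section{Conclusions}

We have shown that one dimensional Gaussian mechanisms, composed adaptively, can implement every zCDP algorithm. The cost depends on the algorithm only through $\rho$ and the logarithm of the number of records. For error $0.01$, large $n$ and $1/n\le\rho\le1$, the optimal cost in Theorem~\ref{thm:main} lies between constant multiples of
$$
\rho\log n+\rho^{2/3}\qquad\text{and}\qquad\rho\log n+(\rho\log n)^{2/3}.
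$$
These bounds match when $\rho\ge1/\log n$, and they always agree within a factor $(\log n)^{2/3}$.

The construction is information theoretic, and we make no claim that its queries can be evaluated efficiently. It would be interesting to identify classes of mechanisms for which they can. Moreover, Theorem~\ref{thm:twothirds} uses a proper subset $\cH$. We do not know whether the second term is needed for mechanisms that are already private on all datasets.

\appendix

\section{Proofs for the results of Sections~\ref{sec:pld} and~\ref{sec:error}}\label{app:upper}

\subsection{Tail bound and regularity}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
Let $a=\rho r^2$. Definition~\ref{def:zcdp} with $\alpha=1+\lambda$ gives $\EE\,\ee^{\lambda\cL_{X/Y}}\le\ee^{\lambda(\lambda+1)a}$. The Chernoff bound with $\lambda=(s-a)/(2a)$ bounds the probability by $\ee^{-(s-a)^2/(4a)}$. Finally, $s-a\ge s/2$.
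\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
Fix $j$ and write $g=g_j$ and $L=L_j$. Let $Z\subseteq X$, $r=|X\setminus Z|$ and $Y=Z^*$. If $r=0$, then $Y=X$. If $r\ge g/L$, the required inequality holds because the scores lie in $[0,g]$. So assume $1\le r<g/L$.

Suppose that $h_{ij}(Y)-h_{ij}(X)>Lr$. Then $T_i(X)<\ee^g$. Since truncation is monotone and $1$-Lipschitz, \eqref{eq:shift} also gives $\cL_{X/Y}(y_i)>Lr$. By~\eqref{eq:poisson}, the expected number of candidates with these two properties is
$$
\ee^g\;\PP_{y\sim\cM(X)}\big[\cL_{X/Y}(y)>Lr\big].
$$
By~\eqref{eq:hub} we have $d(X,Y)\le2r$. Since $L^2\ge8\rho g$ and $r<g/L$, we have $Lr\ge2\rho(2r)^2$. Lemma~\ref{lem:tail} therefore bounds this expectation by $\exp(g-L^2/(64\rho))$. The same bound holds with $X$ and $Y$ exchanged.

There are at most $n^{g/L}$ sets $Z\subseteq X$ with $1\le|X\setminus Z|<g/L$. Hence regularity fails at level $j$ with probability at most
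$$
2\exp\Big(g+\frac{g\log n}{L}-\frac{L^2}{64\rho}\Big).
$$
By~\eqref{eq:L}, the quantity $L^2/(128\rho)$ is at least $2g+\log(4/\gamma)$ and also at least $(g\log n)/L$. So the failure probability is at most $\gamma\ee^{-g_j}/2$. The sum over $j$ is less than $\gamma$.
\end{proof}

\subsection{The ideal round}

\begin{proof}[Proof of Lemma~\ref{lem:ideal}]
Sort the candidates by their times $T_i(X)$. In the ideal round, the decision and the rank of the selected candidate are functions of the sorted times, their labels and the noise. By~\eqref{eq:poisson}, the sorted marks are independent samples from $\cM(X)$ and are independent of all these variables. This proves the second claim.

Call the earliest candidate the winner. Let $E$ be the event that the winner has time at most $1$ and that, for every $0\le j\le J$, no other candidate with time below $\ee^{g_j}$ shares its first $j$ blocks. Given the time and the label of the winner, the later candidates form a Poisson process of unit rate with independent uniform labels. The number of them that violate the second condition is Poisson with mean at most
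$$
\sum\nolimits_{j\ge0}\ee^{g_j}2^{-8(g_j-1)}<3.
$$
Thus $\PP[E]\ge(1-\ee^{-1})\ee^{-3}>0.031$.

Condition on a seed in $E$. Suppose that the first $j$ blocks of the winner have been read correctly, and let $z$ be its next block. The winner has score $0$ at level $j$, and every other candidate with prefix $p$ has score $g_j$. Hence the vector of answers has the distribution $\cN(g_jc_j(z),(g_j^2/4)I)$. Any other scaled codeword is at squared distance at least $16g_j^3$ from the mean, and so it is preferred with probability at most
$$
\exp\Big(-\frac{16g_j^3}{8\cdot g_j^2/4}\Big)=\ee^{-8g_j}.
$$
The block is therefore misread with probability at most $2^{8g_j}\ee^{-8g_j}\le\ee^{-2g_j}$. These bounds sum to less than $0.16$.

If the whole label is read correctly, the last answer has mean $0$, and it exceeds $g_J/2$ with probability at most $\ee^{-g_J}<0.01$. The acceptance probability is at least $0.031\cdot0.83>1/40$.
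\end{proof}

\subsection{Comparison of the two rounds}

\begin{proof}[Proof of Lemma~\ref{lem:couple}]
Write $g=g_J$. By~\eqref{eq:J}, $\ee^{-g}\le\gamma/128$. Consider the following four events.
\begin{enumerate}
\item The dataset $X$ is not regular. By Lemma~\ref{lem:regular} this has probability at most $\gamma$.
\item The ideal round accepts although every candidate in its final set $A$ has time at least $\ee^g$. The last answer then has mean $g$, so this has probability at most $\ee^{-g}$.
\item Some candidate has $T_i(X)<\ee^g$ and $w_X(y_i)>\ee^g$. We have $\log w_X=\cL_{X/X_0}$, $d(X,X_0)\le2n$ and $g\ge128\rho n^2$. By~\eqref{eq:poisson} and Lemma~\ref{lem:tail}, this has probability at most $\ee^g\exp(-g^2/(64\rho n^2))\le\ee^{-g}$.
\item Two candidates with $u_i<\ee^{2g}$ have the same label. The expected number of such pairs is $\frac12\ee^{4g}2^{-8(g-1)}\le128\,\ee^{-g}\le\gamma$.
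\end{enumerate}
The total probability is at most $3\gamma$. Suppose that none of the events occurs. Since $X$ is regular, the two rounds receive the same answers, reach the same set $A$ and make the same decision. If they accept, the candidate $i$ selected by the ideal round has $T_i(X)<\ee^g$, and so $u_i=T_i(X)w_X(y_i)<\ee^{2g}$. No candidate of smaller index has the same label. Hence Algorithm~\ref{alg:round} also selects $i$.
\end{proof}

\section{Proof of Theorem~\ref{thm:log}}\label{app:log}

\subsection{The mechanism}

Throughout this section $n$ is sufficiently large. Set
$$
\ell=\lfloor\tfrac14\log_4n\rfloor,\qquad m=\lceil n^{2/3}\rceil,\qquad n_i=4^im,\qquad b_i=16^i\lfloor\rho m^2/4\rfloor,\qquad V_i=\{0,1\}^{b_i}.
$$
Then $n_1+\cdots+n_\ell\le n$, $b_0\ge n^{1/3}/8$ and $\rho n_i^2/8\le b_i\le\rho n_i^2/4$.

A record is a triple $(i,a,\theta)$ consisting of a layer $1\le i\le\ell$, a serial number $1\le a\le n_i$ and a table $\theta:V_{i-1}\to V_i$. Fix $v_0\in V_0$. The mechanism $\cM$ sets $\hat v_0=v_0$. For $i=1,\ldots,\ell$ it forms the histogram of the values $\theta(\hat v_{i-1})$ over the records of layer $i$, adds independent $\cN(0,1/(2\rho))$ noise to every count, and lets $\hat v_i$ be the position of the largest noisy count. It outputs $\hat v_\ell$.

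Adding a record of layer $i$ shifts the $i$th histogram by a unit vector. Every other noisy histogram keeps its conditional distribution given the earlier ones. The PLD of the sequence of noisy histograms is therefore $\cN(\rho,2\rho)$, and $\cM$ is $\sqrt{2\rho}$-GDP.

Let $\theta_1,\ldots,\theta_\ell$ be independent uniformly random tables, and let
$$
X=\{(i,a,\theta_i):1\le i\le\ell,\ 1\le a\le n_i\},\qquad v_i=\theta_i(v_{i-1}).
$$
Then $\PP[\cM(X)\ne v_\ell]\le\sum_i2^{b_i}\ee^{-\rho n_i^2/2}\le\ell\ee^{-b_0}=o(1)$. It suffices to prove that every composition $\cA$ as in the theorem with cost $K\le\rho\ell/3000$ satisfies
\begin{equation}\label{eq:goal}
\PP[\cA(X)=v_\ell]=o(1).
\end{equation}

\subsection{Division into phases}

An answer with variance $\sigma^2$ can be produced as a weighted mean of independent answers to the same query on the same subsample, with variances $\sigma^2/\lambda_1,\sigma^2/\lambda_2,\ldots$ and weights $\lambda_j$ summing to one. This preserves the cost. We may thus divide the steps into $\ell$ consecutive phases, each of cost $K/\ell$. Different steps may now share a subsample, but we use only the marginal distribution of each subsample.

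A subsample is determined by the set of sampled pairs $(i,a)$, and these sets are independent of the tables. Let $\tau_j$ consist of the seed, all these sets, and the answers of the first $j$ phases.

Fix $i$ and let $s=n_1+\cdots+n_i$. Then $s\ge n^{2/3}$, and $s\le4n_i/3$ gives $\rho s^2\le15b_i$. Let $N_t\sim\mathrm{Binomial}(s,q_t)$ be the number of records of layers $1,\ldots,i$ sampled in step $t$. Deleting these layers moves the value of the $t$th query by at most $N_t$. For a set of steps with total cost $\kappa$, put
$$
U=\sum_t\frac{N_t^2}{2\sigma_t^2}\le2s^2\kappa+2W,\qquad W=\sum_t\frac{(N_t-q_ts)^2}{2\sigma_t^2}.
$$
Since $q_ts\ge n^{1/6}$, we have $\EE W\le n^{-1/6}s^2\kappa$. It follows that
\begin{equation}\label{eq:U}
\EE U\le4s^2\kappa\qquad\text{and}\qquad\PP[U>4s^2\kappa]\le n^{-1/6}.
\end{equation}
For a single phase, $4s^2\kappa\le b_i/50$.

Let $\cF_{i,j}$ be the $\sigma$-algebra generated by $\tau_j$ and $\theta_{i+1},\ldots,\theta_\ell$, and let $p_{i,j}(z)=\PP[v_i=z\mid\cF_{i,j}]$. Define the events
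$$
E_i=\{p_{i,i}(v_i)\ge2^{-b_i/4}\},\qquad E_i'=\{p_{i,i-1}(v_i)\ge2^{-b_i/2}\}.
$$
Informally, $E_i$ says that three quarters of the $i$th pointer is known after phase $i$, and $E_i'$ says that half of it is known before that phase.

We use the following fact repeatedly. If a discrete variable $v$ has conditional probabilities $p$ given $\cF$, and $S$ is an $\cF$-measurable set, then
\begin{equation}\label{eq:list}
\PP[v\in S,\ p(v)<\eta]\le\eta\,\EE|S|.
\end{equation}

\subsection{Progress in one phase}

\begin{lem}\label{lem:rate}
For $1\le i\le\ell$, $\ \PP[E_i\setminus E_i']\le n^{-1/6}+\ee^{-b_i/25}+2^{-b_i/8}$.
\end{lem}

\begin{proof}
Let $\mathbb Q$ be the joint law of the tables and $\tau_i$ when phase $i$, and only that phase, is run with layers $1,\ldots,i$ deleted. Let $\Lambda=\mathrm d\PP/\mathrm d\mathbb Q$. We regard $p_{i,i}$ as a fixed function of $\tau_i$ and $\theta_{i+1},\ldots,\theta_\ell$.

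Under $\mathbb Q$, the answers of phase $i$ are conditionally independent of $v_i$ given $\cF_{i,i-1}$. So the conditional probabilities of $v_i$ given $\cF_{i,i}$ under $\mathbb Q$ are $p_{i,i-1}$. At most $2^{b_i/4}$ values $z$ satisfy $p_{i,i}(z)\ge2^{-b_i/4}$. Hence~\eqref{eq:list} gives $\mathbb Q[E_i\setminus E_i']\le2^{-b_i/4}$.

For a Gaussian step with shift $\Delta$, the likelihood ratio has conditional mean $\exp(\norm\Delta^2/\sigma_t^2)$ under $\PP$. Thus $\EE[\Lambda\mid\theta_1,\ldots,\theta_\ell,\tau_{i-1}]\le\ee^{2U}$, where $U$ refers to phase $i$ and is determined by $\tau_0$. By~\eqref{eq:U} and Markov's inequality,
$$
\PP[\Lambda>2^{b_i/8}]\le n^{-1/6}+\ee^{b_i/25}2^{-b_i/8}\le n^{-1/6}+\ee^{-b_i/25}.
$$
The claim follows from $\PP[E_i\setminus E_i']\le\PP[\Lambda>2^{b_i/8}]+2^{b_i/8}\,\mathbb Q[E_i\setminus E_i']$.
\end{proof}

\begin{lem}\label{lem:order}
For $2\le i\le\ell$, $\ \PP[E_i'\setminus E_{i-1}]\le2^{-3b_i/16}+\ell\,b_i2^{-b_{i-1}/4}$.
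\end{lem}

\begin{proof}
Write $\mathcal G=\cF_{i,i-1}$. For $v\in V_{i-1}$ let $\pi_v(z)=\PP[\theta_i(v)=z\mid\mathcal G]$, and let
$$
S=\{v\in V_{i-1}:\pi_v(\theta_i(v))\ge2^{-3b_i/4}\}.
$$
The set $S$ is $\cF_{i-1,i-1}$-measurable. The set $S'=\{z:p_{i,i-1}(z)\ge2^{-b_i/2}\}$ is $\mathcal G$-measurable and has at most $2^{b_i/2}$ elements. By~\eqref{eq:list},
\begin{equation}\label{eq:first}
\PP[E_i',\ v_{i-1}\notin S]\le\sum_{v\in V_{i-1}}\PP[\theta_i(v)\in S',\ v\notin S]\le2^{b_{i-1}+b_i/2-3b_i/4}=2^{-3b_i/16}.
\end{equation}

We next bound $\EE|S|$. Let $\xi_v=\log(2^{b_i}\pi_v(\theta_i(v)))$. Its mean is the mutual information $I(\theta_i(v);\mathcal G)$, and $\EE\,\ee^{-\xi_v}\le1$. The function $x-1+\ee^{-x}$ is nonnegative, and it is at least $1$ for $x\ge2$. Since $v\in S$ implies $\xi_v\ge2$, we get
$$
\PP[v\in S]\le\EE[\xi_v-1+\ee^{-\xi_v}]\le I(\theta_i(v);\mathcal G).
$$
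The entries of $\theta_i$ are independent of each other and of the later tables. Therefore
$$
\EE|S|\le I(\theta_i;\mathcal G)\le I(\theta_1,\ldots,\theta_i;\tau_{i-1}\mid\theta_{i+1},\ldots,\theta_\ell).
$$
The right hand side is at most the expected KL divergence between the law of $\tau_{i-1}$ given the tables and its law when layers $1,\ldots,i$ are deleted throughout. By the chain rule this is at most $\EE U$, with $U$ taken over all steps. So~\eqref{eq:U} gives $\EE|S|\le4s^2K\le\ell b_i$.

By~\eqref{eq:list}, the probability that $v_{i-1}\in S$ and $E_{i-1}$ fails is at most $\ell b_i2^{-b_{i-1}/4}$. Adding~\eqref{eq:first} completes the proof.
\end{proof}

The event $E_1'$ has probability zero, since $p_{1,0}$ is uniform on $V_1$. Summing the bounds of Lemmas~\ref{lem:rate} and~\ref{lem:order} over $i$, and using $\ell=O(\log n)$ and $b_0\ge n^{1/3}/8$, we obtain $\PP[E_\ell]=o(1)$. The output of $\cA$ is $\cF_{\ell,\ell}$-measurable, so~\eqref{eq:list} gives
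$$
\PP[\cA(X)=v_\ell]\le\PP[E_\ell]+2^{-b_\ell/4}=o(1).
$$
This proves~\eqref{eq:goal} and Theorem~\ref{thm:log}. \qed

\section{Proof of Theorem~\ref{thm:twothirds}}\label{app:twothirds}

\subsection{Encoding the sphere by datasets}

Let $N$ be a large integer and let $k=\lfloor N^{2/3}\rfloor$. Given nonzero vectors $z_1,\ldots,z_N\in\mathbb R^k$, we associate with $\theta\in\mathbb R^k$ the dataset
$$
X(\theta)=\{j\le N:\ip{z_j}\theta>0\}.
$$

We use the Vapnik--Chervonenkis inequality in the following form~\cite[Ch.~12--13]{dgl1996}. Take $m>2k$ independent samples from a distribution on $\mathbb R^{k-1}$. The probability that the empirical frequency of some half-space differs from its probability by more than $\eta$ is at most $8(\ee m/k)^k\ee^{-m\eta^2/32}$.

\begin{lem}\label{lem:embed}
There is an absolute constant $C_1$ such that for all large $N$ there are vectors $z_1,\ldots,z_N$ and a set $\Theta$ of unit vectors, of uniform measure at least $0.99$, with
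$$
\norm{\theta-\theta'}\le C_1\,\frac{d(X(\theta),X(\theta'))+k}{N}\qquad\text{for all }\theta\in\Theta\text{ and all unit vectors }\theta'.
$$
\end{lem}

\begin{proof}
Let the $z_j$ be independent standard Gaussian vectors. By Fubini's theorem it suffices to prove the inequality, for a fixed unit vector $\theta$ and all $\theta'$, with probability $1-o(1)$.

Put $a_j=\ip{z_j}\theta$ and $z_j'=-\mathrm{sign}(a_j)(z_j-a_j\theta)$. The $z_j'$ are independent standard Gaussian vectors in $\theta^\perp$, independent of the $a_j$. Let $I_m$ be the set of the $m$ indices with the smallest $|a_j|$. For $2k<m\le N/5$ consider two properties:
\begin{enumerate}
\item[(i)] $0<|a_j|\le5m/N$ for all $j\in I_m$.
\item[(ii)] For every unit vector $v\perp\theta$, at least $m/8$ indices $j\in I_m$ satisfy $\ip{z_j'}v\ge1$.
\end{enumerate}
The number of $j$ with $|a_j|\le5m/N$ is binomial with mean at least $2m$, so (i) fails with probability at most $\ee^{-m/4}$. Since $\PP[\cN(0,1)\ge1]>\frac18+\frac1{32}$, property (ii) fails with probability at most $8(\ee m/k)^k\ee^{-m/32^3}$. For a sufficiently large absolute integer constant $C_0\ge8$, both properties therefore hold for all $C_0k\le m\le N/5$ with probability $1-o(1)$.

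Assume this event, and write $\theta'=\theta\cos\alpha+v\sin\alpha$ with $\alpha\in[0,\pi]$ and a unit vector $v\perp\theta$. For the indices in (ii),
$$
\mathrm{sign}(a_j)\ip{z_j}{\theta'}\le|a_j|\cos\alpha-\sin\alpha.
$$
By (i), this is negative whenever $\alpha>5m/N$. In that case $r:=d(X(\theta),X(\theta'))\ge m/8$.

Now take $m=8r+C_0k$, so that $r<m/8$. Then either $m>N/5$ or $\alpha\le5m/N$. In both cases $\norm{\theta-\theta'}\le10m/N$. The claim follows with $C_1=10C_0$.
\end{proof}

Given a sufficiently small $\rho$, take $N=\lceil C_1\sqrt{8/\rho}\,\rceil$. Let $\cH$ be a maximal subset of $\{X(\theta):\theta\in\Theta\}$ whose elements are at distance at least $k$ from each other. For $X\in\cH$ choose $\theta_X\in\Theta$ with $X(\theta_X)=X$, and define
$$
\cM(X)=\cN(2\theta_X,I_k).
$$
For $X,Y\in\cH$, Lemma~\ref{lem:embed} gives $\norm{\theta_X-\theta_Y}\le2C_1d(X,Y)/N$. Hence
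$$
D_\alpha\big(\cM(X)\Vert\cM(Y)\big)=2\alpha\norm{\theta_X-\theta_Y}^2\le\alpha\rho\,d(X,Y)^2,
$$
and $\cM$ is $\rho$-zCDP on $\cH$.

\subsection{Lower bound for implementations}

Let $\cA$ be defined on all subsets of $\{1,\ldots,N\}$ and implement $\cM$ on $\cH$ with error $1/10$. Let $\kappa$ be the largest KL divergence between its outputs on neighbours. If $k\sqrt\kappa>0.01$, then $\kappa\ge10^{-4}N^{-4/3}$ and we are done. So assume $k\sqrt\kappa\le0.01$.

Let $p_X$ be the Lebesgue density of the absolutely continuous part of $\cA(X)$, and let $\varphi_k$ be the standard Gaussian density on $\mathbb R^k$. Define
$$
G(X)=\int y\sqrt{p_X(y)\varphi_k(y)}\dd y\in\mathbb R^k.
$$
The functions $y_i\sqrt{\varphi_k(y)}$ are orthonormal in $L^2$. The squared Hellinger distance $\int(\sqrt{\mathrm dP}-\sqrt{\mathrm dQ})^2$ is at most the KL divergence, and at most twice the total variation distance. By Bessel's inequality,
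\begin{equation}\label{eq:G}
\norm{G(X)}\le1\qquad\text{and}\qquad\norm{G(X)-G(Y)}\le\sqrt\kappa\,d(X,Y).
\end{equation}
With the density of $\cM(X)$ in place of $p_X$, the integral equals $\ee^{-1/2}\theta_X$. So for $X\in\cH$, Bessel's inequality also gives
$$
\ip{G(X)}{\theta_X}\ge\ee^{-1/2}-\sqrt{1/5}>0.15.
$$

Let $\theta\in\Theta$. By maximality there is $X\in\cH$ with $d(X,X(\theta))<k$. Lemma~\ref{lem:embed} gives $\norm{\theta-\theta_X}\le2C_1k/N\le0.01$ for large $N$. By~\eqref{eq:G}, $\ip{G(X(\theta))}\theta\ge0.13$. Outside $\Theta$ this inner product is at least $-1$, so its average over the sphere is at least $0.1$. The norm and the direction of $\zeta\sim\cN(0,I_k)$ are independent, and therefore
\begin{equation}\label{eq:corr}
\EE\ip{G(X(\zeta))}\zeta\ge0.1\,\EE\norm\zeta\ge\sqrt k/20.
\end{equation}

We now bound the same quantity from above. Let $\Phi$ be the standard normal distribution function and let $\eta>0$. Let $G_\eta(\zeta)$ be the mean of $G$ over the random dataset that contains each $j$ independently with probability $\Phi(\ip{z_j}\zeta/\eta)$. This mean is multilinear in the $N$ probabilities, and by~\eqref{eq:G} each partial derivative with respect to one of them has norm at most $\sqrt\kappa$. Gaussian integration by parts gives
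$$
\begin{aligned}
\EE\ip{G_\eta(\zeta)}\zeta=\EE\,\mathrm{div}\,G_\eta(\zeta)
&\le\sqrt\kappa\sum_{j=1}^N\frac{\norm{z_j}}\eta\,\EE\,\varphi_1\Big(\frac{\ip{z_j}\zeta}\eta\Big)\\
&=\sqrt\kappa\sum_{j=1}^N\frac{\norm{z_j}}{\sqrt{2\pi(\eta^2+\norm{z_j}^2)}}\le N\sqrt\kappa.
\end{aligned}
$$
As $\eta\to0$, the bounded functions $G_\eta(\zeta)$ converge almost surely to $G(X(\zeta))$. Comparing with~\eqref{eq:corr}, we find $\kappa\ge k/(400N^2)$.

In both cases $\kappa$ is at least a constant multiple of $N^{-4/3}$, and hence of $\rho^{2/3}$. The last claim of the theorem holds because a $K$-zCDP mechanism has KL divergence at most $K$ on neighbours. \qed

\end{document}
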